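# Curvature-Independent Convergence for Riemannian Games via Ptolemy's Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Jordan, Lin, Oikonomou and Vlatakis-Gkaragkounis showed that the last iterate of Riemannian gradient descent (RGD) converges linearly in geodesically strongly monotone games, with exact or mini-batch gradients, at a rate that does not involve the curvature. We give a short, self-contained proof of their theorem. One application of Ptolemy's inequality in a tangent space bounds the effect of a step in an *arbitrary* direction, and both cases follow from this deterministic bound. The proof also shows that smaller batches suffice: the noise term in the query complexity drops from $O(\sigma^2/(\kappa^6\epsilon^2))$ to $O(\sigma^2/(\kappa^4\epsilon^2))$, where $\kappa=\mu/L$.

## 1 Introduction

Equilibrium problems in learning and statistics often have curved strategy spaces, as when the players choose positive definite matrices. The usual Euclidean analysis of gradient dynamics tracks the distance to an equilibrium. On a manifold this requires comparing geodesic triangles, which brings the curvature into the step size and the rate [2, 3].

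Cai et al. [1] removed this dependence for strongly monotone games by tracking the norm of the joint gradient $F$. Their argument is brief when gradients are exact. Most of the work concerns the noise, which poses two difficulties.

1. **Distance distortion.** One would like to compare a noisy step with the exact step from the same point. However, the distance between the two endpoints depends on the curvature [1, footnote 3].
2. **Correlation.** Expanding the squared norm of the next gradient produces an inner product between that gradient and the noise, and its mean need not vanish. In [1] it is controlled by second-moment identities and a weighted Young inequality.

### 1.1 Our Contributions

Both difficulties can be bypassed by working with the norm itself and postponing all expectations.

> **Main Contribution:** If $y^+$ is obtained from $y$ by an RGD step that uses any tangent vector $g$ in place of $F(y)$, then
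> $$\|F(y^+)\|\le\sqrt{1-\kappa^2}\,\|F(y)\|+\kappa\,\|g-F(y)\|.$$
> This follows from one application of Ptolemy's inequality, and a one-line induction turns it into the convergence rates of [1, Theorem 1].

We recover that theorem with its step size, batch schedule and constants. We use no lemma from [1], and we include proofs of Ptolemy's inequality and of the existence of an equilibrium.

**Organization.** Sections 2 and 3 set up the geometry and the games. Section 4 proves the theorem, and Section 5 concludes. Appendix A explains how the statement in [1] is to be read. Appendix B contains the existence proof.

### 1.2 Related work on last-iterate convergence

The closest work, and the only earlier proof of the theorem that we know, is [1]. We take from it the potential $\|F\|$, the idea of applying the hypotheses to consecutive iterates, the induction with geometrically growing batches, and the Cauchy-sequence proof of existence. Our contribution is the treatment of the error. All comparisons refer to the 2023 text of [1]; we have not had access to its later, retitled revision.

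The computation that produces the factor $\sqrt{1-\kappa^2}$ goes back to Zarantonello [4]. Ptolemy's inequality and its proof by inversion are classical. The operator norm is an established measure of last-iterate progress in Euclidean problems [5], and Hu et al. [6] use it for extragradient methods on manifolds. For noisy Euclidean games, Chandak et al. [7] bound it under co-coercivity by passing to a sequence of noise-corrected iterates. Our argument needs no auxiliary iterates.

## 2 Preliminaries & Notation

Let $\mathcal M$ be a complete Riemannian manifold of positive dimension, with distance $d$, in which any two points are joined by a unique minimizing geodesic. Parallel transport along this geodesic is a linear isometry $\Gamma_{y'}^{y}:\mathcal T_{y'}\mathcal M\to\mathcal T_y\mathcal M$. As in [1], $\mathrm{Log}_y$ is the inverse of the exponential map $\mathrm{Exp}_y$, and $\|\mathrm{Log}_y(y')\|=d(y,y')$. We omit base points from norms and inner products.

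**Ptolemy's inequality.** Any vectors $a,g,h$ in a real inner product space satisfy

$$\|g\|\,\|a-h\|\le\|a\|\,\|g-h\|+\|h\|\,\|g-a\|. \tag{1}$$

*Proof.* This is immediate if one of the vectors is zero. Otherwise put $\hat u=u/\|u\|^2$. Expanding the square shows that $\|\hat u-\hat v\|=\|u-v\|/(\|u\|\|v\|)$. Now multiply the triangle inequality $\|\hat a-\hat h\|\le\|\hat g-\hat h\|+\|\hat g-\hat a\|$ by $\|a\|\|g\|\|h\|$. ∎

## 3 Strongly Monotone Riemannian Games

Each player $i\in\{1,\dots,N\}$ chooses a point of a manifold $\mathcal M_i$ and has a differentiable loss $l_i$ on the Riemannian product $\mathcal M=\prod_i\mathcal M_i$. The joint gradient is

$$F(y)=\big(\operatorname{grad}_{y_1}l_1(y),\dots,\operatorname{grad}_{y_N}l_N(y)\big).$$

A profile $y^*$ is a *Nash equilibrium* if $l_i(y^*)\le l_i(y_i',y^*_{-i})$ for every $i$ and every $y_i'\in\mathcal M_i$.

**Definition 1.** The game is *$\mu$-strongly monotone* and *$L$-smooth* if, for all $y,y'\in\mathcal M$,

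$$\langle\Gamma_{y'}^{y}F(y')-F(y),\mathrm{Log}_y(y')\rangle\ge\mu\,d(y,y')^2, \tag{2}$$

$$\|\Gamma_{y'}^{y}F(y')-F(y)\|\le L\,d(y,y'). \tag{3}$$

Condition (3) is the form of smoothness used in the proofs of [1]; see Appendix A. By Cauchy–Schwarz, the *duality gap* at radius $D>0$ satisfies

$$\mathrm{gap}_D(y):=\max_{d(y,y')\le D}\langle F(y),-\mathrm{Log}_y(y')\rangle\le D\,\|F(y)\|. \tag{4}$$

## 4 Curvature-Independent Rates from Ptolemy's Inequality

**Assumption 1.** The manifold $\mathcal M$ is as in Section 2, and (2) and (3) hold with $0<\mu\le L$. In the stochastic case we are given $B>0$ with $B\ge d(y_0,y^*)$, where $y^*$ is the equilibrium provided by Lemma 2. We write $\kappa=\mu/L$ and $\eta=\mu/L^2$.

> **Algorithm 1: (Stochastic) RGD**
>
> **Input:** a profile $y_0$, batch sizes $m_k$, and an unbiased oracle for $F$ with variance at most $\sigma^2$.
>
> **For** $k=0,\dots,K-1$: let $g_k$ be the mean of $m_k$ independent oracle answers at $y_k$, and set $y_{k+1}=\mathrm{Exp}_{y_k}(-\eta g_k)$.
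>
> **Output:** $y_K$.

All that we need from the oracle is the standard bound

$$\mathbb E\|g_k-F(y_k)\|\le\big(\mathbb E\|g_k-F(y_k)\|^2\big)^{1/2}\le\sigma/\sqrt{m_k}. \tag{5}$$

The descent inequality itself involves no randomness.

**Lemma 1.** *For every $y\in\mathcal M$ and $g\in\mathcal T_y\mathcal M$, the point $y^+=\mathrm{Exp}_y(-\eta g)$ satisfies*

$$\|F(y^+)\|\le\sqrt{1-\kappa^2}\,\|F(y)\|+\kappa\,\|g-F(y)\|.$$

*Proof.* Let $a=F(y)$ and $h=a-\Gamma_{y^+}^{y}F(y^+)$, so that $\|a-h\|=\|F(y^+)\|$. Since $\mathrm{Log}_y(y^+)=-\eta g$, conditions (2) and (3) say that $\langle h,g\rangle\ge\kappa^2\|g\|^2$ and $\|h\|\le\kappa\|g\|$. Hence

$$\|g-h\|^2=\|g\|^2-2\langle h,g\rangle+\|h\|^2\le(1-\kappa^2)\|g\|^2.$$

Substituting the bounds on $\|g-h\|$ and $\|h\|$ into (1) gives

$$\|g\|\,\|F(y^+)\|\le\|g\|\Big(\sqrt{1-\kappa^2}\,\|a\|+\kappa\,\|g-a\|\Big).$$

If $g\ne0$, divide by $\|g\|$. If $g=0$, then $y^+=y$, and the claim holds because $\sqrt{1-\kappa^2}+\kappa\ge1$. ∎

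In particular, the lengths of exact steps decay geometrically, so the exact iterates converge. Their limit is an equilibrium, as we check in Appendix B.

**Lemma 2.** *The game has a unique Nash equilibrium $y^*$, and $F(y^*)=0$.*

To state the theorem, denote the batch schedule of [1] by

$$M_k=\frac{16\sigma^2}{\kappa^4(LB)^2}\,e^{\kappa^2(k-1)/4}.$$

Negative iteration counts are read as zero.

**Theorem 1.** *Under Assumption 1, Algorithm 1 has the following guarantees for all $\epsilon,D>0$.*

- *Let $\sigma=0$. For every $K\ge 2\kappa^{-2}\log(L\,d(y_0,y^*)/\epsilon)$,*
$$\|F(y_K)\|\le\epsilon,\qquad \mathrm{gap}_D(y_K)\le D\epsilon.$$

- *Let $\sigma>0$ and $m_k\ge\frac23\kappa^2M_k$ for all $k$. For $K^*=\lceil 8\kappa^{-2}\log(LB/\epsilon)\rceil$,*
$$\mathbb E\|F(y_{K^*})\|\le\epsilon,\qquad \mathbb E\,\mathrm{gap}_D(y_{K^*})\le D\epsilon,\qquad \sum_{k=0}^{K^*-1}M_k\le\frac{64\sigma^2}{\kappa^6\epsilon^2}.$$

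Taking $m_k=M_k$ gives [1, Theorem 1], which has $4$ and $109$ in place of our $2$ and $64$. Taking $m_k=\lceil\frac23\kappa^2M_k\rceil$ gives the same guarantee with at most $43\sigma^2/(\kappa^4\epsilon^2)+K^*$ queries.

*Proof.* By (4), the bounds on the gap follow from those on $\|F\|$. By Lemma 2 and (3), $\|F(y_0)\|\le L\,d(y_0,y^*)$.

If $\sigma=0$, Lemma 1 gives $\|F(y_K)\|\le e^{-\kappa^2K/2}L\,d(y_0,y^*)\le\epsilon$.

If $\sigma>0$, we show by induction that $\mathbb E\|F(y_k)\|\le b_k:=LB\,e^{-\kappa^2k/8}$. This holds for $k=0$. Since $e^{-\kappa^2/4}\ge\frac34$, the hypothesis gives $m_k\ge8\sigma^2/(\kappa b_k)^2$, so $\sigma/\sqrt{m_k}\le\frac38\kappa b_k$. Taking expectations in Lemma 1 and using (5), we obtain

$$\mathbb E\|F(y_{k+1})\|\le\Big(1-\frac{\kappa^2}{2}\Big)b_k+\frac{3\kappa^2}{8}\,b_k=\Big(1-\frac{\kappa^2}{8}\Big)b_k\le b_{k+1}.$$

The choice of $K^*$ makes $b_{K^*}\le\epsilon$. Finally, if $K^*\ge1$, then $e^{\kappa^2(K^*-1)/4}\le(LB/\epsilon)^2$. Summing the geometric series and using $e^x-1\ge x$,

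$$\sum_{k=0}^{K^*-1}M_k\le\frac{16\sigma^2}{\kappa^4(LB)^2}\cdot\frac{e^{\kappa^2(K^*-1)/4}}{e^{\kappa^2/4}-1}\le\frac{64\sigma^2}{\kappa^6\epsilon^2}.\qquad∎$$

**Comparison with the analysis of Cai et al. [1].** The stochastic descent inequality in [1, Lemma 5] is assembled from six relations, numbered (E.1)–(E.6) there. These are the transport isometry, two moment identities, a weighted Young inequality, and averaged forms of monotonicity and smoothness. A multiple of $\mathbb E\|F(y_{k+1})\|^2$ is then absorbed and the inequality renormalized. Lemma 1 replaces this entire calculation, as well as the separate one for exact gradients. (The sharper deterministic factor $\sqrt{1-\kappa^2}$ is already visible in the latter.)

Because Lemma 1 holds for every $g$, it also covers biased estimators that satisfy (5). The mean-square bound $\mathbb E\|F(y_k)\|^2\le b_k^2$, obtained within the proof in [1], follows from the same induction by taking $L^2$ norms in place of expectations.

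**Comparison with Euclidean space.** In flat space, an exact step contracts $\|F\|$ by the factor $\sqrt{1-\kappa^2}$. An error $\xi$ moves the endpoint by $\eta\|\xi\|$, and so changes $F$ by at most $\kappa\|\xi\|$. Lemma 1 reaches the same conclusion on a manifold without comparing the two endpoints. Curvature cannot enter, because $a$, $g$ and $h$ lie in one tangent space.

Neither coefficient can be lowered. Take the two-player linear game $F(y)=\lambda y$ on $\mathbb C\cong\mathbb R^2$, with $\operatorname{Re}\lambda=\mu$ and $|\lambda|=L$. Then

$$F(y^+)=(1-\eta\lambda)F(y)-\eta\lambda\,(g-F(y)),\qquad |1-\eta\lambda|=\sqrt{1-\kappa^2},\quad|\eta\lambda|=\kappa,$$

and equality holds in Lemma 1 whenever the two terms point in the same direction.

## 5 Conclusions

Curvature-independent convergence of RGD, with or without noise, reduces to one inequality among three tangent vectors. Although that inequality is sharp, it ignores cancellation between the errors of different steps. We leave open whether such cancellation can improve the factor $\kappa^{-4}$ without a curvature bound.

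## A Scope of the Statement

The following remarks concern the wording of [1, Theorem 1]. They are not used in our proof.

**Smoothness.** Assumption 1 of [1] describes $L$-smoothness player by player, while the proofs there use (3). If each loss is $\ell$-smooth on $\mathcal M$, then summing over the players gives (3) with $L=\sqrt N\,\ell$, and Theorem 1 applies.

The theorem would be false with $L=\ell$. Consider scalar players $x_1,\dots,x_9,z_1,\dots,z_9$ with losses $\frac12x_i^2+x_i\sum_jz_j$ and $\frac12z_j^2-z_j\sum_ix_i$. The game is $1$-strongly monotone, and each loss is $4$-smooth. On the invariant plane where all $x_i=x$ and all $z_j=z$, a step of size $1/16$ multiplies $x+\mathrm iz$ by $(15+9\mathrm i)/16$, whose modulus exceeds one. So $L$ must be understood as in (3).

**Integer batches.** The query count in [1] treats $M_k$ as a real number. Theorem 1 allows $m_k$ to be the positive integer nearest to $M_k$, since that integer is at least $\frac23M_k$.

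If $M_0\ge1$, then also $m_k\le\frac43M_k$ for all $k$. The total is then at most $86\sigma^2/(\kappa^6\epsilon^2)$, within the bound stated in [1]. If $M_0<1$, rounding adds at most $K^*$ queries. An additive term of this kind is unavoidable as $\sigma\to0$, because every iteration makes a query.

## B Missing Details of Section 4

**Proof of Lemma 2.** Run exact RGD from any point. By Lemma 1, $\|F(y_k)\|$ decays geometrically, and so does $d(y_k,y_{k+1})=\eta\|F(y_k)\|$. By completeness, the iterates converge to a point $y^*$. By (3), $\|F(y^*)\|\le\|F(y_k)\|+L\,d(y_k,y^*)\to0$, so $F(y^*)=0$.

Fix a player $i$ and a deviation $y_i'$. The geodesic $\gamma:[0,1]\to\mathcal M$ from $y^*$ to $(y_i',y^*_{-i})$ moves only coordinate $i$, and $\mathrm{Log}_{\gamma(t)}(y^*)=-t\dot\gamma(t)$. For $t>0$, applying (2) with $y=\gamma(t)$ and $y'=y^*$ gives

$$\frac{d}{dt}\,l_i(\gamma(t))=\langle F(\gamma(t)),\dot\gamma(t)\rangle\ge0.$$

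Thus $l_i(y^*)\le l_i(y_i',y^*_{-i})$, and $y^*$ is a Nash equilibrium.

At any Nash equilibrium, each player minimizes a differentiable function of their own action, so $F$ vanishes there. By (2), $F$ has at most one zero, which proves uniqueness. ∎
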